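# A SHARP FREQUENCY THRESHOLD FOR MINIMIZATION OF PERTURBED STRONGLY CONVEX FUNCTIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how high the frequency of a perturbation must be before it can be filtered out of an unconstrained minimization problem in many variables. The observed function is the sum of a smooth strongly convex function on $R^N$, with condition number $\kappa$, and a perturbation. On each ball of radius $\rho$ about the minimizer, the perturbation agrees, up to a remainder of order $\rho^2/N$, with a function that is bounded by $M\rho^2$ and has no frequency below $\lambda/\rho$. As $N\to\infty$ with $\kappa$, $M>0$, and $\lambda/N$ fixed, the critical value of $\lambda/N$ is $(\kappa+1)/(2\sqrt\kappa)$, whatever the amplitude $M$. Above it, a randomized form of implicit filtering locates the minimizer to accuracy $\tau$ with $O(N^2\log^2(1/\tau))$ function values. Below it, every randomized algorithm needs $e^{\Omega(N)}$ values in the worst case to halve the initial error, and for large $M$ the observed function need not determine the minimizer. We also treat anisotropic spectra, and we find the limiting accuracy when the frequency does not increase near the minimizer.

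**Key words.** implicit filtering, Gaussian smoothing, spectral gap, oracle complexity

**AMS subject classifications.** 65K05, 90C56, 90C60, 42B10

## 1. Introduction.

In this paper we determine when a high frequency perturbation can be filtered out of a minimization problem in many variables. One observes $\hat f=f+\phi$, where $f$ is smooth and strongly convex and $\phi$ oscillates and creates local minima. One seeks the minimizer $x^*$ of $f$ from values of $\hat f$.

Gilmore and Kelley [7] introduced implicit filtering for problems of this kind, with particular attention to perturbations that die out near $x^*$. Their idea was that a difference gradient with a long step acts as a low-pass filter, at far less cost than an explicit filter. They present this as a heuristic, and frequency does not enter their theorems. Their hypothesis is

$$|\phi(x)|\le M_\phi\max\{\|x-x^*\|^2,e_-^2\},\tag{1.1}$$

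with $M_\phi$ small. We ask what frequency can take the place of the smallness of $M_\phi$.

An example to keep in mind is

$$\hat f(x)=\tfrac12\|x\|^2+M\|x\|^2\cos(\Lambda\log\|x\|).\tag{1.2}$$

At distance $\rho$ from $x^*=0$ the perturbation has amplitude $M\rho^2$ and frequency $\Lambda/\rho$. For large $\Lambda$, local minima accumulate at $x^*$. For $M>1/2$ the perturbation can exceed $f$ itself.

In the rest of this section we describe the results, discuss earlier work, and explain the approach. We specify the problem and the algorithm in § 2. In § 3 we show which functions can pass for high frequency perturbations and give examples. The main results are in § 4, and the two technical theorems behind them are proved in § 5 and § 6.

Suppose that on each ball of radius $\rho$ about $x^*$ the perturbation is, up to a remainder of order $\rho^2/N$, a function bounded by $M\rho^2$ with no frequency below $\lambda/\rho$. Fix $M>0$ and the condition number $\kappa$ of $f$, and let the dimension $N$ grow. We show that the worst-case cost of finding $x^*$ changes from exponential to polynomial in $N$ at

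$$\lambda=\frac{\kappa+1}{2\sqrt\kappa}\,N.\tag{1.3}$$

The threshold does not depend on $M$. It is attained by a gradient method that uses central differences on a random stencil at a decreasing sequence of scales. In this sense a randomized implicit filter is an optimal filter. For large $M$, even a method that knows $\hat f$ at every point cannot go below (1.3). If $f$ is known to be quadratic, the threshold is $\lambda=N$ for every $\kappa$.

Most earlier theory uses only the amplitude of $\phi$. Simulated annealing tolerates relative amplitudes of about $1/N$ for general convex $f$ [3], [11]. Li and Risteski [9] found, up to logarithms, the largest uniform amplitude that allows polynomial cost for Lipschitz convex functions. Pasechnyuk-Vilensky, Pavlov, Takáč, and Gasnikov [14] did the same, in a range of parameters, for smooth strongly convex functions, where the relative level is of order $1/\sqrt{\kappa N}$. All of these levels tend to zero as $N$ grows.

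Another approach is to convolve $\hat f$ with a Gaussian, as in the diffusion equation method [8]. The work closest to ours is that of Tran, Du, and Zhang [15]. They assume that the restrictions of $\phi$ to lines in $N$ fixed orthogonal directions are periodic or have a spectral gap. They prove that directional Gaussian smoothing reaches a neighborhood of $x^*$ of size proportional to the wavelength, and they observe that the wavelength is a natural limit. Their treatment of decaying perturbations uses the amplitude alone. We assume only a gap in the $N$-dimensional spectrum, obtain convergence to $x^*$ at large amplitudes, and prove a lower bound for all algorithms with the same leading constant.

The constant in (1.3) has a simple explanation. A Gaussian removes bounded perturbations with frequencies above $\lambda/\rho$ once its radius $h$ exceeds $N\rho/\lambda$. If the current error is $e$, the samples lie at distance $\rho\approx\sqrt{e^2+h^2}$ from $x^*$. A gradient step for the filtered function leaves an error of at most $q\rho$, where $q=(\kappa-1)/(\kappa+1)$. This is progress when $q^2+(N/\lambda)^2<1$, that is, when $\lambda$ exceeds (1.3).

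The main task is to show that nothing does better. We prove that every bounded function supported in a ball of radius $(1-\epsilon)N/\omega$ is uniformly close to a function with no frequency below $\omega$. We then construct convex functions whose minimizers can be concealed by changes within such sets.

Several of our tools come from elsewhere. The Gaussian difference gradient is standard [12]. The hidden direction argument is that of [9], and the hard functions in § 6 are a tuned version of a family in [14]. Our approximation theorem is dual to a bound on the $L^1$ concentration of band-limited functions, a subject that goes back to Logan [10], [6]. Volume estimates and Nikolskii inequalities [5], [13] give the order $N/\omega$ of the radius. We need the sharp constant, and we obtain it by a direct construction.

## 2. Specification of the Problem and the Algorithm.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The Fourier transform is $\mathcal Fk(\xi)=\int k(x)e^{-i\xi^Tx}dx$. All functions and algorithms are Borel measurable.

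ASSUMPTION 2.1. *The function $f:R^N\to R$ is $\mu$-strongly convex, $\nabla f$ is Lipschitz continuous with constant $L\ge\mu>0$, and $x^*$ is the minimizer of $f$.*

Throughout the paper

$$\kappa=\frac L\mu,\qquad m=\frac{L+\mu}2,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad c=\frac{2\sqrt\kappa}{\kappa+1},$$

so that $q^2+c^2=1$. A standard consequence of Assumption 2.1 is

$$\|x-x^*-\nabla f(x)/m\|\le q\|x-x^*\|.\tag{2.1}$$

We allow the frequency to depend on the direction. For a symmetric positive definite matrix $V$, let $\mathcal B(V)$ be the set of $k\in L^1(R^N)$ such that $\mathcal Fk(\xi)=0$ whenever $\|V\xi\|\ge1$.

DEFINITION 2.1. *A bounded function $\psi$ is $V$-high-pass if $\int\psi k=0$ for all $k\in\mathcal B(V)$.*

Finite sums of terms $\cos(\xi^Tx+t)$ with $\|V\xi\|\ge1$ are $V$-high-pass. So is every bounded integrable $\psi$ whose transform vanishes for $\|V\xi\|\le1$. The property is invariant under translation. For $V=I/\omega$ it says that $\psi$ has no frequency below $\omega$. We call

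$$d(V)=\operatorname{tr}V/\|V\|\in[1,N]$$

the effective dimension of $V$.

ASSUMPTION 2.2. *A symmetric positive definite matrix $W$ and numbers $M,\eta,e_-\ge0$ are given. For every $\rho>0$ with $\rho\ge e_-$ there is a $\rho W$-high-pass function $\psi_\rho$ such that*

$$|\psi_\rho|\le M\rho^2\ \text{ on }R^N,\qquad|\phi(x)-\psi_\rho(x)|\le\eta\rho^2\ \text{ for }\|x-x^*\|\le\rho.$$

A problem is *admissible* if both assumptions hold. The isotropic case of § 1 is $W=I/\lambda$, for which $\operatorname{tr}W=N/\lambda$ and $d(W)=N$. The case $M=0$ is exactly (1.1), with $M_\phi=\eta$. In general,

$$|\phi(x)|\le(M+\eta)\max\{\|x-x^*\|^2,e_-^2\}.\tag{2.2}$$

An algorithm knows the parameters in the two assumptions and a bound $R\ge\|x^*\|$. It may evaluate $\hat f=f+\phi$ at any adaptively chosen points of $R^N$.

Our algorithm uses a positive definite matrix $S$ of trace one, which sets the shape of the stencil. With independent standard Gaussian vectors $\zeta_1,\dots,\zeta_n$, let

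$$\nabla_h\hat f(x)=\frac1n\sum_{j=1}^n\frac{\hat f(x+hS^{1/2}\zeta_j)-\hat f(x-hS^{1/2}\zeta_j)}{2h}\,S^{-1/2}\zeta_j.\tag{2.3}$$

ALGORITHM 2.1. *Algorithm* `randfilter`$(\hat f,\{h_k\},S,n)$

1. Set $x=0$.
2. For $k=0,\dots,K-1$:
   - (a) Compute $\nabla_{h_k}\hat f(x)$ from new Gaussian vectors.
   - (b) Set $x=x-\nabla_{h_k}\hat f(x)/m$.

The cost is $2nK$ function values. When $\operatorname{tr}W\le(1-\epsilon)c$ for some $\epsilon\in(0,1)$, we choose $t>0$ so that $U=W+tI$ has trace $(1-\epsilon/2)c$, and we set

$$S=U/\operatorname{tr}U,\qquad b=(1-\epsilon/4)c,\qquad a=\sqrt{1-b^2}.\tag{2.4}$$

The scales are

$$h_k=(1-\gamma)^k\,bR/a,\qquad\gamma=\epsilon c^2/15.\tag{2.5}$$

## 3. High Frequency at All Scales: Approximation and Examples.

We show in this section that, when $d(V)$ is large, a spectral gap says almost nothing about a function on a ball of radius less than $\operatorname{tr}V$. We then give examples of admissible perturbations. We begin with a lemma in one variable.

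LEMMA 3.1. *Let $\theta\in(0,1)$. There is $C_0$, depending only on $\theta$, such that for every integer $n\ge1$ there is a real Schwartz function $\nu_n$ on $R$ with*

$$\mathcal F\nu_n(s)=e^{-is}\ \text{ for }|s|\le\theta n,\qquad\int|t|^{-n}|\nu_n(t)|\,dt\le C_0e^{-n/C_0}.$$

*Proof.* Let $\theta'=(1+\theta)/2$ and $A=\theta'n$. Fix $y>0$ so small that $y_0=y-\theta'\sinh y>0$. On $[-A,A]$ we have the Chebyshev expansion $e^{-is}=\sum_ja_jT_j(s/A)$, where

$$a_j=\frac1\pi\int_{-\pi}^{\pi}e^{-iA\cos z}e^{ijz}\,dz\quad\text{for }j\ge1.$$

Moving the contour to $\operatorname{Im}z=y$ gives $|a_j|\le2e^{A\sinh y-jy}$. Let $E(s)=\sum_{j\ge n}a_jT_j(s/A)$. This function differs from $e^{-is}$ by a polynomial of degree less than $n$. Since $|T_j|\le1$ and $|T_j'|\le j^2$ on $[-1,1]$,

$$|E|+|E'|=O(ne^{-y_0n})\quad\text{on }[-A,A],$$

with a constant that depends only on $\theta$.

Fix a smooth function $\chi$ that equals one on $[-\theta,\theta]$ and is supported in $(-\theta',\theta')$. Define $\nu$ by $\mathcal F\nu(s)=\chi(s/n)E(s)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

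$$\int|\nu|\le\Big(\pi\int(1+t^2)|\nu(t)|^2dt\Big)^{1/2}=O(n^{3/2}e^{-y_0n}).$$

The transform of $t^n\nu(t)$ is $(i\,d/ds)^n\mathcal F\nu$. On $|s|\le\theta n$ the derivative removes the polynomial and leaves $e^{-is}$. The complex conjugate of $t^n\nu(t)$ has the same transform on that interval, so we may take $\nu_n(t)=t^n\operatorname{Re}\nu(t)$. □

In the next two statements, $x'$ denotes the projection of $x$ orthogonal to a fixed eigenvector for the smallest eigenvalue of the matrix in question. In particular, $\|x'\|\le\|x\|$.

THEOREM 3.2. *For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$, independent of $N$ and $V$, with the following property. Suppose that $|\phi|\le A$, that $\phi$ has bounded support, and that $\phi(x)=0$ unless $\|x'\|\le(1-\epsilon)\operatorname{tr}V$. Then there is a $V$-high-pass function $\psi$ with*

$$|\psi|\le A\quad\text{and}\quad|\phi-\psi|\le CAe^{-d(V)/C}\quad\text{on }R^N.$$

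*Proof.* Choose orthonormal coordinates in which $V=\operatorname{diag}(v_1,\dots,v_N)$, $v_1\ge\dots\ge v_N$, and $x'$ consists of the first $N-1$ coordinates. Let $n=\lfloor\epsilon d(V)/2\rfloor$ and $\theta=1-\epsilon/4$. If $n<4/\epsilon$, then $d(V)$ is bounded in terms of $\epsilon$, and $\psi=0$ will do. So assume that $n\ge4/\epsilon$.

Take consecutive blocks of indices $I_0,\dots,I_J$, of sizes $n_j=n+j$, as many as fit into $\{1,\dots,N-1\}$. Let $I_{J+1}$ be the rest of $\{1,\dots,N\}$. It has at most $n_J+1$ elements. With $w_j=\min_{i\in I_j}v_i$, we have $\sum_{i\in I_{j+1}}v_i\le(n_j+1)w_j$ for $0\le j\le J$. Therefore

$$\operatorname{tr}V\le n\|V\|+(1+1/n)\sum_{j=0}^Jn_jw_j.$$

Since $n\|V\|\le(\epsilon/2)\operatorname{tr}V$ and $1/n\le\epsilon/4$, it follows that $(1-\epsilon)\operatorname{tr}V\le\theta\sum_jn_jw_j$.

Put $s_j=\sum_{i\in I_j}x_i\xi_i$. If $\phi(x)\ne0$ and $\|V\xi\|\le1$, then

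$$\sum_{j=0}^Jw_j|s_j|\le\|x'\|\,\|V\xi\|\le\theta\sum_{j=0}^Jn_jw_j,$$

and hence

$$|s_j|\le\theta n_j\quad\text{for at least one }j\le J.\tag{3.1}$$

Let $D_{j,t}$ multiply the coordinates in $I_j$ by $t$ and leave the others unchanged. For bounded integrable $u$ define

$$(\mathcal T_ju)(x)=\int u(D_{j,t}^{-1}x)\,|t|^{-n_j}\nu_{n_j}(t)\,dt.$$

The operator $\mathcal T_j$ preserves integrability. By Lemma 3.1, its norm on bounded functions is at most $C_0e^{-n_j/C_0}$. Set

$$\psi_0=(I-\mathcal T_0)\cdots(I-\mathcal T_J)\phi.$$

A change of variables in each block gives

$$\mathcal F\psi_0(\xi)=\int\phi(x)\,e^{-is_{J+1}}\prod_{j=0}^J\big(e^{-is_j}-\mathcal F\nu_{n_j}(s_j)\big)\,dx.$$

By (3.1) the integrand vanishes identically when $\|V\xi\|\le1$. Hence $\psi_0$ is $V$-high-pass. Moreover $|\psi_0-\phi|\le\delta A$, where

$$\delta=\prod_{j\ge0}\big(1+C_0e^{-(n+j)/C_0}\big)-1=O(e^{-n/C_0}).$$

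The function $\psi=\psi_0/(1+\delta)$ satisfies $|\psi|\le A$ and $|\phi-\psi|\le2\delta A$. This completes the proof, since $n\ge\epsilon d(V)/2-1$. □

COROLLARY 3.3. *Suppose that $|\phi(x)|\le M\|x-x^*\|^2$, and that $\phi(x)=0$ unless*

$$\|x'\|\le(1-\epsilon)(\operatorname{tr}W)\|x-x^*\|.$$

*Then Assumption 2.2 holds with $e_-=0$ and $\eta=CMe^{-d(W)/C}$, where $C=C(\epsilon)$.*

*Proof.* Apply Theorem 3.2, with $V=\rho W$ and $A=M\rho^2$, to the function that equals $\phi$ for $\|x-x^*\|\le\rho$ and vanishes elsewhere. □

We now check that Assumption 2.2 covers the usual oscillatory examples. Fix $W$ and $M,\eta>0$. Let $k$ be a real Schwartz function with $\mathcal Fk=1$ for $\|W\xi\|\le1$. Suppose that $|\phi(x)|\le M\|x-x^*\|^2$. Put $\phi_\rho(x)=\rho^{-2}\phi(x^*+\rho x)$ for $\|x\|\le1$ and $\phi_\rho=0$ elsewhere. Then $\phi_\rho-k*\phi_\rho$ is $W$-high-pass. Dividing it by $1+\eta/(2M)$ and undoing the scaling, we see that Assumption 2.2 holds if

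$$\sup|k*\phi_\rho|\le\eta/2\quad\text{for all }\rho>0\text{ with }\rho\ge e_-.\tag{3.2}$$

The left side is at most $(2\pi)^{-N}\int|\mathcal Fk|\,|\mathcal F\phi_\rho|$.

For the perturbation in (1.2), a change of $\rho$ only changes the phase of the cosine. The Riemann–Lebesgue lemma and dominated convergence then give (3.2) with $e_-=0$ once $\Lambda$ is large.

The same argument applies to $\phi(x)=M\|x\|^2\cos(\xi^Tx)$ with $x^*=0$, which is the type of test function used in [7]. In that case (3.2) holds with $e_-$ proportional to $1/\|\xi\|$.

## 4. Convergence Results and Lower Bounds.

In this section we state two technical results with explicit dependence on the dimension, and we combine them to obtain the threshold. We write $d=d(W)$. The first result is proved in § 5.

THEOREM 4.1. *Let the problem be admissible, with $\|x^*\|\le R$. Let $\epsilon\in(0,1)$, and assume that $\operatorname{tr}W\le(1-\epsilon)c$ and*

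$$\eta+2Me^{-\epsilon^2d/512}\le\frac{\epsilon^{3/2}c\mu}{180\sqrt N}.\tag{4.1}$$

*Choose the parameters by (2.4) and (2.5). Let $\alpha\in(0,1)$, and let $0<\tau<R$ with $\tau\ge ae_-$. Let $K$ be the least integer with $(1-\gamma)^KR\le\tau$, and let*

$$n\ge\frac{200\,(m+M+\eta)^2N^2K}{\alpha\,\epsilon\,c^2m^2\gamma^2}.\tag{4.2}$$

*Then, with probability at least $1-\alpha$, Algorithm* `randfilter` *returns $x$ with $\|x-x^*\|\le\tau$.*

The second result is proved in § 6.

THEOREM 4.2. *Let $N\ge2$, $\epsilon\in(0,1)$, $R>0$, $M>0$, and $e_-=0$. Assume that $\operatorname{tr}W\ge(1+\epsilon)c$ and $\eta\ge C\mu e^{-d/C}$, where $C=C(\epsilon/4)$ is the constant of Theorem 3.2.*

1. *Let $\theta=\min\{\epsilon c/20,\ M/(2c\mu)\}$. For every randomized algorithm that uses at most $Q$ function values, there is an admissible problem with $\|x^*\|=R$ on which its output $x$ satisfies*
$$\Pr\{\|x-x^*\|<(1-\theta)R\}\le2(Q+1)e^{-N\theta^2/2}.$$
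*In this problem $x^*$ is also the unique global minimizer of $\hat f$.*

2. *If $M\ge\mu/2$, there is one function $\hat f$ with two admissible decompositions whose minimizers are opposite points of the sphere $\|x\|=R$.*

The amplitude $\mu/2$ in part 2 is sharp up to $\eta$. Indeed, if $M+\eta<\mu/2$ and $e_-=0$, then (2.2) shows that $x^*$ is the unique global minimizer of $\hat f$.

We say that an algorithm *achieves accuracy $\tau$* on a class of problems if, on each of them, $\|x-x^*\|\le\tau$ with probability at least $2/3$. Our main result is the following.

THEOREM 4.3. *Fix $L\ge\mu>0$ and $M,R,w>0$. For each $N$ let $W_N$ have trace $w$, and assume that $d(W_N)/\log N\to\infty$. Consider the admissible problems with $W=W_N$, $\eta=\mu/N$, $e_-=0$, and $\|x^*\|\le R$. For all sufficiently large $N$ the following hold.*

1. *If $w<2\sqrt\kappa/(\kappa+1)$, Algorithm* `randfilter` *achieves any accuracy $\tau\in(0,R/2]$ with $O(N^2\log^2(R/\tau))$ function values.*

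2. *If $w>2\sqrt\kappa/(\kappa+1)$, every algorithm that achieves accuracy $R/2$ uses $e^{\Omega(N)}$ function values. If also $M\ge\mu/2$, no such algorithm exists, even with full knowledge of $\hat f$.*

*If $f$ is restricted to be quadratic, both statements hold with $2\sqrt\kappa/(\kappa+1)$ replaced by $1$, for suitable scales in part 1. The implied constants depend only on $\mu$, $L$, $M$, and $w$.*

*Proof.* For part 1 take $\epsilon=1-w/c$ and $\alpha=1/3$ in Theorem 4.1. The left side of (4.1) is $O(1/N)$, so (4.1) holds for large $N$. We have $K=O(\log(R/\tau))$ and may take $n=O(N^2K)$.

For part 2 take $\epsilon=\min\{1/2,\ w/c-1\}$ in Theorem 4.2. The condition on $\eta$ holds for large $N$, and $\theta\le1/20$ is independent of $N$. The two minimizers in part 2 of that theorem are $2R$ apart, so one output cannot be within $R/2$ of each with probability $2/3$.

The lower bounds for quadratics follow from the case $L=\mu$, in which $c=1$ and $f$ is necessarily quadratic. The upper bound for quadratics is verified at the end of § 5. □

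For $W=I/\lambda$ the threshold is (1.3). If the frequency does not increase near $x^*$, the same analysis identifies the accuracy that can be reached at polynomial cost.

COROLLARY 4.4. *Fix $L>\mu>0$ and $A,r>0$. Put*

$$r^*=\frac{\kappa-1}{2\sqrt\kappa}\,r,$$

*and fix $R>r^*$ and $\tau\in(0,R)$. Let $V_N$ have trace $r$, with $d(V_N)/\log N\to\infty$. Consider the problems in which Assumption 2.1 holds, $\|x^*\|\le R$, and $\phi$ is uniformly within $1/N$ of a $V_N$-high-pass function bounded by $A$. For large $N$, accuracy $\tau$ is achieved with $O(N^2)$ function values if $\tau>r^*$, and it requires $e^{\Omega(N)}$ values if $\tau<r^*$.*

*Proof.* Such a problem is admissible with

$$e_-=\frac r{(1-\epsilon)c},\qquad W=\frac{V_N}{e_-},\qquad M=\frac A{e_-^2},\qquad\eta=\frac1{Ne_-^2}.$$

As $\epsilon\to0$ we have $ae_-\to qr/c=r^*$. If $\tau>r^*$, we fix $\epsilon$ with $ae_-\le\tau$ and apply Theorem 4.1. The lower bound is proved at the end of § 6. □

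For an isotropic gap $\omega$ we have $r=N/\omega$. The corollary also shows how a model Hessian should be used. Suppose that $\mu H\preceq\nabla^2f\preceq LH$ for a known matrix $H$, and that the gap is isotropic. In the variables $H^{1/2}x$ we have $V=H^{1/2}/\omega$. Under the hypotheses of the corollary, the limiting accuracy in the $H$-norm is therefore $(q/c)\operatorname{tr}(H^{1/2})/\omega$. Apart from the term $tI$ in $U$, the stencil that attains it has covariance proportional to $H^{-1/2}$ in the original variables, rather than to $H^{-1}$.

The random stencil is essential. At large amplitudes no frequency is high enough for a deterministic method.

PROPOSITION 4.5. *Let $W$ be arbitrary, $\eta>0$, $M\ge\mu/2$, and $e_-=0$. No deterministic algorithm with a finite budget achieves accuracy $R/2$ on the admissible problems with $\|x^*\|\le R$.*

*Proof.* Answer every query with zero. Choose $x^*$ with $\|x^*\|\le R$ that is not a query point and is farther than $R/2$ from the output. Put $f(x)=\frac\mu2\|x-x^*\|^2$ and $\phi=-\chi f$. Here $\chi$ is smooth, takes values in $[0,1]$, equals one at the query points, and is supported in very small balls about them. Then $\hat f$ agrees with the answers.

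There is $\rho_0>0$, independent of the size of these balls, such that $\phi_\rho=0$ for $\rho\le\rho_0$. For $\rho>\rho_0$ we have $|k*\phi_\rho|\le\rho_0^{-N-2}\sup|k|\int|\phi|$. Thus (3.2) holds when the balls are small enough. □

We close this section with two remarks.

First, in the setting of Theorem 4.3 with $w>c$, let $M$ depend on $N$. If $M+\eta\le c\mu/(510\sqrt N)$, we may regard all of $\phi$ as remainder, and Theorem 4.1 with $\epsilon=1/2$ and $W=cI/(2N)$ gives polynomial cost. If $M\sqrt{N/\log N}\to\infty$, Theorem 4.2 rules polynomial cost out. So, apart from a logarithmic window in $M$ and the boundary case $w=c$, a problem class is tractable only if low amplitude or high frequency is sufficient by itself.

Second, our results have limits. We do not treat constraints on the evaluation points, and we do not claim that the count in (4.2) is optimal. Theorem 4.2 needs a positive remainder $\eta$, although one that is exponentially small in $d$ is enough. Finally, we measure amplitude in the maximum norm. Narrower classes, such as sums of a few sinusoids, may be tractable at lower frequencies.

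## 5. Proof of Theorem 4.1.

We use the Gaussian concentration inequality [4, Theorem 5.6]: if $\zeta$ is a standard Gaussian vector and $F$ is Lipschitz continuous with constant $l$, then

$$\Pr\{F(\zeta)\ge\mathbb EF(\zeta)+t\}\le e^{-t^2/(2l^2)}\quad\text{for }t>0.\tag{5.1}$$

We will need two lemmas. The first shows when a Gaussian removes every bounded high-pass function. Its proof uses the classical device of writing a kernel as a square, as in [16].

LEMMA 5.1. *Let $\Sigma$ be positive definite, $Z=\Sigma^{1/2}\zeta$, and $p=\Pr\{\|V\Sigma^{-1/2}\zeta\|\ge1\}$. If $\psi$ is $V$-high-pass, then for every $x$*

$$\big\|\mathbb E[\psi(x+Z)\Sigma^{-1}Z]\big\|\le3p^{1/4}\,\|\Sigma^{-1/2}\|\sup|\psi|.$$

*Proof.* Let $g$ be the square root of the density of $Z$. Fix a unit vector $u$, and put $g'=u^T\nabla g$ and $s=\|\Sigma^{-1/2}u\|$. Then

$$u^T\mathbb E[\psi(x+Z)\Sigma^{-1}Z]=-2\int\psi(x+z)g(z)g'(z)\,dz.$$

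The function $(2\pi)^{-N}|\mathcal Fg|^2$ is the density of $\xi=\frac12\Sigma^{-1/2}\zeta$. Let $\Pi$ be the orthogonal projection of $L^2$ onto the frequencies with $\|V\xi\|<1/2$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\|g\|_2=1,\qquad\|g'\|_2=\frac s2,\qquad\|g-\Pi g\|_2^2=p,\qquad\|g'-\Pi g'\|_2^2\le\sqrt{3p}\,\frac{s^2}4.$$

The product $(\Pi g)(\Pi g')$ belongs to $\mathcal B(V)$, so its integral against $\psi(x+\cdot)$ is zero. Finally,

$$2\|gg'-(\Pi g)(\Pi g')\|_1\le s\big(p^{1/2}+(3p)^{1/4}\big)\le3sp^{1/4}.\qquad\square$$

LEMMA 5.2. *Let the problem be admissible, let $\operatorname{tr}W\le(1-\epsilon)c$, and define $S$, $a$, and $b$ by (2.4). Let $r>0$ with $r\ge e_-$, let $\|x-x^*\|\le ar$, and put $h=br$ and $Z=hS^{1/2}\zeta$. Then*

$$\big\|\mathbb E\nabla_h\hat f(x)-\mathbb E\nabla f(x+Z)\big\|\le\frac{12\sqrt N}{c\sqrt\epsilon}\big(\eta+2Me^{-\epsilon^2d/512}\big)\,r,\tag{5.2}$$

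$$\mathbb E\big\|\nabla_h\hat f(x)-\mathbb E\nabla_h\hat f(x)\big\|^2\le\frac{200\,(m+M+\eta)^2N^2}{n\,\epsilon\,c^2}\,r^2.\tag{5.3}$$

*Proof.* In the definition of $U$ we have $t\ge\epsilon c/(2N)$, and $d(U)\ge d$. Hence the eigenvalues of $S$ lie in $[\epsilon/(2N),\,1/d]$. With $\Sigma=h^2S$ and $h\ge3cr/4$, this gives

$$\|\Sigma^{-1/2}\|\le\frac2{cr}\sqrt{\frac N\epsilon}.\tag{5.4}$$

Let $Y=\|x+Z-x^*\|$, so that $\mathbb EY^2\le(a^2+b^2)r^2=r^2$. Every Gaussian variable $X$, centered or not, satisfies $\mathbb EX^8\le105(\mathbb EX^2)^4$. Minkowski's inequality, applied to the sum of squares $Y^2$, then gives

$$(\mathbb EY^8)^{1/4}\le4r^2.\tag{5.5}$$

We use Assumption 2.2 at the radius $\rho=(1+\epsilon/8)r$, for which $\rho^2\le4r^2/3$. Put $p_0=e^{-\epsilon^2d/128}$. As a function of $\zeta$, $Y$ has Lipschitz constant at most $r/\sqrt d$. So $\Pr\{Y>\rho\}\le p_0$ by (5.1).

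Since $\|U\xi\|\ge\|W\xi\|$, the function $\psi_\rho$ is $V$-high-pass for $V=\rho U$. We have $V\Sigma^{-1/2}=(\rho\operatorname{tr}U/h)S^{1/2}$ and

$$\frac h{\rho\operatorname{tr}U}=\frac{1-\epsilon/4}{(1+\epsilon/8)(1-\epsilon/2)}\ge1+\frac\epsilon8.$$

The function $\|S^{1/2}\zeta\|$ has mean at most one and Lipschitz constant at most $d^{-1/2}$. By (5.1), the number $p$ in Lemma 5.1 is at most $p_0$.

By the symmetry of $Z$ and integration by parts,

$$\mathbb E\nabla_h\hat f(x)=\mathbb E\nabla f(x+Z)+\mathbb E[\phi(x+Z)\Sigma^{-1}Z].$$

We split $\phi$ into $\psi_\rho$ and $\phi-\psi_\rho$. By Lemma 5.1 the first part contributes at most $4Mp_0^{1/4}r^2\|\Sigma^{-1/2}\|$. For the second part, Assumption 2.2 and (2.2) give

$$|(\phi-\psi_\rho)(x+Z)|\le\eta\rho^2+(2M+\eta)Y^2\,\mathbf 1_{\{Y>\rho\}}.$$

By (5.5) and Hölder's inequality, the root mean square of the right side is at most $\big(\frac43\eta+4(2M+\eta)p_0^{1/4}\big)r^2$. Each component of $\Sigma^{-1}Z$ along a unit vector has root mean square at most $\|\Sigma^{-1/2}\|$. Adding the two contributions, we find

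$$\big\|\mathbb E[\phi(x+Z)\Sigma^{-1}Z]\big\|\le6\big(\eta+2Mp_0^{1/4}\big)r^2\|\Sigma^{-1/2}\|.$$

With (5.4) this proves (5.2).

For (5.3), note that

$$|\hat f(x+Z)-f(x^*)|\le mY^2+(M+\eta)(Y^2+r^2).$$

By (5.5) and symmetry, the $L^4$ norm of $\frac12(\hat f(x+Z)-\hat f(x-Z))$ is at most $5(m+M+\eta)r^2$. Also

$$\big(\mathbb E\|\Sigma^{-1}Z\|^4\big)^{1/2}\le\sqrt3\,N\|\Sigma^{-1/2}\|^2.$$

By the Cauchy–Schwarz inequality and (5.4), each summand in (2.3) has second moment at most $100\sqrt3\,(m+M+\eta)^2N^2r^2/(\epsilon c^2)$. The summands are independent, and (5.3) follows. □

To complete the proof of Theorem 4.1, put $r_k=(1-\gamma)^kR/a$, so that $h_k=br_k$. For $k<K$ we have $ar_k>\tau\ge ae_-$, and hence $r_k\ge e_-$. Let $x_k$ be the iterate after $k$ steps. Suppose that $\|x_k-x^*\|\le ar_k$, as is true for $k=0$, and condition on $x_k$. By (2.1) and $\mathbb EZ=0$,

$$\|x_k-x^*-\mathbb E\nabla f(x_k+Z)/m\|\le q\,\mathbb E\|x_k+Z-x^*\|\le qr_k.\tag{5.6}$$

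By (4.1) and $mc^2\ge\mu$, the right side of (5.2) is at most $m\gamma r_k$. By (5.3), (4.2), and Chebyshev's inequality, $\nabla_{h_k}\hat f(x_k)$ is within $m\gamma r_k$ of its mean with probability at least $1-\alpha/K$. On that event

$$\|x_{k+1}-x^*\|\le(q+2\gamma)r_k.$$

Now

$$a-q=\frac{c^2-b^2}{a+q}\ge\frac{7\epsilon c^2}{32}\ge3\gamma,$$

so $(q+2\gamma)r_k\le(a-\gamma)r_k\le ar_{k+1}$. A union bound over the $K$ steps gives $\|x_K-x^*\|\le ar_K\le\tau$ with probability at least $1-\alpha$. □

It remains to verify the upper bound for quadratics in Theorem 4.3. The proof of Lemma 5.2 does not use the relation between $c$ and $\kappa$. If $w<1$, we may therefore use (2.4) and the lemma with $1$ in place of $c$ and $\epsilon=1-w$. For quadratic $f$ we have $\mathbb E\nabla f(x_k+Z)=\nabla f(x_k)$, so the bound in (5.6) improves to $qar_k$. Take $\gamma=(1-q)a/3$ in the scales and in (4.2). Then $qa+2\gamma=a-\gamma$, and the right side of (5.2) is at most $m\gamma r_k$ for large $N$. The induction proceeds as before.

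## 6. Proof of Theorem 4.2.

For a unit vector $v$ we write $u=v^Tx$ and $s=\|x-uv\|$. Let $0\le\theta\le c/20$, and put

$$\Gamma_v=\{x:|u|\le\theta\|x\|\}.$$

The substitution $f(x)\mapsto t^2f(x/t)$, $\phi(x)\mapsto t^2\phi(x/t)$ preserves admissibility when $e_-=0$. So we may normalize $\|x^*\|$ as we like.

Assume for the moment that $\kappa>1$, and let $\ell=L-\mu$. We recall the basic facts about the Moreau envelope [2]. For a finite convex function $P$, the function

$$x\mapsto\min_y\{P(y)+\tfrac\ell2\|x-y\|^2\}$$

is convex, and its gradient is Lipschitz continuous with constant $\ell$. A point $y$ attains the minimum if and only if $\ell(x-y)\in\partial P(y)$, and then $\ell(x-y)$ is the gradient at $x$.

Following [14], we use the support function $\sigma_v$ of the set

$$E_v=\{z:\|z\|\le1,\ |v^Tz|\le\theta\}.$$

Set

$$g=q\sqrt{\mu L},\qquad\beta=(\mu q+g\theta)\frac{Lq}\ell,\qquad P_v(x)=\max\{g\sigma_v(x),\ \beta-\mu qu\}.$$

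Let $H_v$ and $G_v$ be the Moreau envelopes of $P_v$ and $g\sigma_v$, and let

$$f_v(x)=\tfrac\mu2\|x\|^2+H_v(x).$$

Then $f_v$ satisfies Assumption 2.1. By rotational symmetry $H_v(x)=H(u,s)$, where $H$ does not depend on $v$. We record that

$$g=\sqrt\kappa\,\mu q,\qquad2g/\ell=c,\qquad q(L+\mu)=\ell,\qquad g\theta\le\mu q/10.\tag{6.1}$$

LEMMA 6.1. *Let $\kappa>1$.*

1. *The minimizer of $f_v$ is $qv$.*
2. *If $s+u/\sqrt\kappa\ge c+\theta$, then $H_v(x)=G_v(x)$.*
3. *$G_v$ is even in $u$, and on $\Gamma_v$ it depends only on $\|x\|$.*
4. *$H$ is Lipschitz continuous with constant $\mu q$ in $u$ and with constant $g$ in $s$.*

*Proof.* At $y=(Lq/\ell)v$ both branches of $P_v$ equal $g\theta Lq/\ell$. Hence $\ell(qv-y)=-\mu qv$ belongs to $\partial P_v(y)$. So $\nabla H_v(qv)=-\mu qv$, which proves part 1.

The minimum that defines $G_v(x)$ is attained at $y=x-gz/\ell$ for some $z\in E_v$. Since $E_v$ contains the unit vectors orthogonal to $v$, we have $\sigma_v(y)\ge s-g/\ell$. Also $v^Ty\ge u-g\theta/\ell$. By (6.1),

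$$g\sigma_v(y)-(\beta-\mu q\,v^Ty)\ge gs+\mu qu-\frac{2g^2+g\theta q(L+\mu)}\ell=g\Big(s+\frac u{\sqrt\kappa}-c-\theta\Big).$$

If this is nonnegative, then $P_v(y)=g\sigma_v(y)$, and so $H_v(x)\le G_v(x)$. The reverse inequality always holds. This proves part 2.

By the minimax theorem,

$$G_v(x)=\max_{z\in E_v}\{gz^Tx-g^2\|z\|^2/(2\ell)\},$$

which is even in $u$. The maximum of the same expression over the unit ball depends only on $\|x\|$ and is attained at a multiple of $x$. If $x\in\Gamma_v$, that multiple lies in $E_v$. This proves part 3.

Finally, $\nabla H_v$ takes its values in the convex hull of $gE_v$ and $-\mu qv$. Together with (6.1) this gives part 4. □

The next lemma conceals $v$ by a perturbation with small support. It includes the case $\kappa=1$.

LEMMA 6.2. *Let $\epsilon\in(0,1)$, $0<\theta\le\epsilon c/20$, and $R>0$. There are problems $\hat f_v=f_v+\phi_v$, indexed by unit vectors $v$, that satisfy Assumption 2.1 with $x^*=Rv$ and have the following properties.*

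1. *$|\phi_v(x)|\le2\theta c\mu\|x-x^*\|^2$.*
2. *If $\phi_v(x)\ne0$, then $\|x\|\le(1+\epsilon/4)c\|x-x^*\|$ and $q\|x\|\le(1+\epsilon/4)cR$.*
3. *For every randomized algorithm that uses at most $Q$ values there is $v$ such that, on $\hat f_v$,*
$$\Pr\{\|x-x^*\|<(1-\theta)R\}\le2(Q+1)e^{-N\theta^2/2}.$$

*Proof.* First let $\kappa>1$, and normalize so that $R=q$. Put

$$F(x)=\tfrac\mu2\|x\|^2+H(0,\|x\|),$$

which does not depend on $v$. Let $\hat f_v=F$ on $\Gamma_v$ and $\hat f_v=f_v$ elsewhere. Thus $\phi_v=H(0,\|x\|)-H(u,s)$ on $\Gamma_v$, and $\phi_v=0$ elsewhere.

On $\Gamma_v$ we have $s\ge(1-\theta^2)\|x\|$, and so $s+u/\sqrt\kappa\ge(1-2\theta)\|x\|$. By parts 2 and 3 of Lemma 6.1, $\phi_v(x)=0$ unless

$$\|x\|<r_0=\frac{c+\theta}{1-2\theta}\le(1+\epsilon/6)c.$$

This gives the second inequality in part 2. On $\Gamma_v$ we also have

$$\|x-x^*\|^2\ge\|x\|^2-2\theta R\|x\|+R^2\ge(1-\theta)(\|x\|^2+R^2).\tag{6.2}$$

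If $\|x\|\le r_0$, then

$$\frac{\|x\|^2}{\|x\|^2+q^2}\le\frac{r_0^2}{r_0^2+q^2}\le r_0^2,$$

because $r_0^2+q^2\ge c^2+q^2=1$. Hence

$$\|x\|\le\frac{r_0}{\sqrt{1-\theta}}\|x-x^*\|\le(1+\epsilon/4)c\|x-x^*\|,$$

which completes part 2. By part 4 of Lemma 6.1 and (6.1), on $\Gamma_v$

$$|\phi_v(x)|\le\mu q|u|+g(\|x\|-s)\le(\mu q\theta+g\theta^2)\|x\|\le1.1\,\theta\mu q\|x\|.$$

Where $\phi_v\ne0$ we have $\|x\|\le1.25\,c\|x-x^*\|$, and (6.2) gives $q\le1.05\,\|x-x^*\|$. Part 1 follows.

If $\kappa=1$, then $c=1$ and $q=0$. We normalize so that $R=1$ and use the same definitions of $f_v$, $F$, and $\hat f_v$ with $H(u,s)=-\mu u$. Then $x^*=v$ and $\phi_v=\mu u$ on $\Gamma_v$. Parts 1 and 2 follow directly from (6.2).

For part 3, let $v$ be uniform on the unit sphere. A fixed point lies outside $\Gamma_v$ with probability at most $2e^{-N\theta^2/2}$ [1, Lemma 2.2]. Fix the random choices of the algorithm and run it on $F$. This produces at most $Q$ query points and an output, none of which depends on $v$. With probability at least $1-2(Q+1)e^{-N\theta^2/2}$ they all lie in $\Gamma_v$. In that event the run on $\hat f_v$ is identical, and by (6.2) its error is at least $\sqrt{1-\theta}\,R\ge(1-\theta)R$. Averaging over the random choices and then fixing $v$ completes the proof. □

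To prove part 1 of Theorem 4.2, we apply Lemma 6.2 with the stated $\theta$. Since $\operatorname{tr}W\ge(1+\epsilon)c$,

$$(1+\epsilon/4)c\le(1-\epsilon/4)\operatorname{tr}W.\tag{6.3}$$

Also $2\theta c\mu\le\min\{M,\mu/10\}$. By Corollary 3.3, with $\epsilon/4$ in place of $\epsilon$, every $\hat f_v$ is admissible. Strong convexity gives $\hat f_v(x)\ge\hat f_v(x^*)+0.4\mu\|x-x^*\|^2$, so $x^*$ is the unique global minimizer of $\hat f_v$.

For part 2, take $\theta=0$ and let $v$ be the unit eigenvector of $W$ that defines $x'$, so that $s=\|x'\|$. First let $\kappa>1$, normalize so that $R=q$, and put

$$\hat f(x)=\tfrac\mu2\|x\|^2+H(|u|,s),\qquad\phi=\hat f-f_v.$$

Then $\phi=0$ for $u\ge0$. For $u<0$ we have $\|x-x^*\|^2=s^2+(q+|u|)^2$, and part 4 of Lemma 6.1 gives

$$|\phi(x)|\le2\mu q|u|\le\tfrac\mu2(q+|u|)^2\le\tfrac\mu2\|x-x^*\|^2.$$

By parts 2 and 3 of that lemma, $\phi(x)=0$ unless $u<0$ and

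$$s<c+\frac{|u|}{\sqrt\kappa}\le\frac cq\,(q+|u|).$$

In that case

$$s^2=c^2s^2+q^2s^2\le c^2\big(s^2+(q+|u|)^2\big)=c^2\|x-x^*\|^2.$$

By (6.3) and Corollary 3.3, the decomposition $\hat f=f_v+\phi$ is admissible.

If $\kappa=1$, take $R=1$ and $H(u,s)=-\mu u$. Then $\phi=0$ for $u\ge0$, and $|\phi|=2\mu|u|\le\frac\mu2\|x-v\|^2$ for $u<0$. The inequality $s\le c\|x-v\|$ holds everywhere, so the decomposition is again admissible.

In both cases $\hat f$ is unchanged when $v$ is replaced by $-v$. It therefore has a second admissible decomposition, whose minimizer is $-x^*$. This completes the proof of Theorem 4.2. □

Finally we prove the lower bound in Corollary 4.4. Let $\tau<r^*=qr/c$. Choose $\epsilon\in(0,1)$ and $0<\theta\le\epsilon c/20$, independent of $N$, so that

$$\frac{(1-\theta)r^*}{1+\epsilon}>\tau\qquad\text{and}\qquad2\theta c\mu(r+r^*)^2\le A.$$

Apply Lemma 6.2 with $r^*/(1+\epsilon)$ in place of $R$. By part 2, $\phi_v$ vanishes outside the ball of radius $(1-\epsilon/4)r$ about the origin. By part 1, $|\phi_v|\le A$. For large $N$, Theorem 3.2 then shows that $\phi_v$ is uniformly within $1/N$ of a $V_N$-high-pass function bounded by $A$. By part 3 of Lemma 6.2, accuracy $\tau$ requires $Q+1\ge\frac13e^{N\theta^2/2}$. □
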